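# Stochastic Tverberg theorems with exact tolerance and the price of a common point in multi-class logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Loera and Hogan certify that all one-vs-one logistic regressions on $m$ random classes survive the deletion of outliers by showing that all $m$ convex hulls keep a common point. We ask how many outliers this certificate gives away. For symmetric log-concave data in $\mathbb R^d$, with many classes and near the intersection threshold, the answer is exactly $d-1$, outside narrow transition windows. For other regular balanced distributions the same answer holds precisely when the intersection body of the distribution is convex. Otherwise the loss is unbounded, and we compute it.

## 1. Introduction

Whether a logistic regression can be fitted is a question of convex geometry. For two classes of points in general position in $\mathbb R^d$, the maximum likelihood estimate (MLE) with an intercept exists exactly when the two convex hulls meet [1, 16]. Cover [7] computed the probability of this event for labels independent of the covariates. Candès and Sur [6] found the phase transition for Gaussian covariates with dependent labels.

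With $m$ classes, the one-vs-one method requires $\binom m2$ such estimates. De Loera and Hogan [8] handle them together by asking for a *Tverberg partition*, in which all $m$ hulls share a point. If a common point remains after any $t$ observations are deleted, the partition has *tolerance* $t$, and every MLE survives the removal of $t$ outliers.

A common point is more than the regressions need. *How many outliers are lost by asking for it?*

For arbitrary data the loss can be huge, since three planar hulls can overlap robustly in pairs and share no point. We show that for random data in fixed dimension the question has an exact answer. We know of no earlier work on it.

### Consequences for data classification

Table 1 lists our thresholds for a fixed number $t$ of outliers as $m\to\infty$. The number $\gamma\in(0,1]$ measures the convexity of the intersection body. Both $\gamma$ and the term *regular* are defined in Section 2.

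| Hulls that must meet after any $t$ deletions | Distribution | Coefficient $a$ | Theorem |
|---|---|---|---|
| every two | regular | $(d-1+t)/2$ | 2.3 |
| every three, or all $m$ | symmetric log-concave | $d-1+t/2$ | 2.4 |
| all $m$ | regular | $d-1+t/(1+\gamma)$ | 2.6 |

*Table 1. The threshold is $\log_2m+(a+o(1))\log_2\log_2m$ points per class for classes of equal size. It is $2m(\ln m+(a+o(1))\ln\ln m)$ points in total for uniformly random labels.*

Following the condition numbers of Freund, Grigas and Mazumder [9], De Loera and Hogan define $\mathrm{PertSEP}^*_0$ of two classes as the smallest fraction of their points that must be moved to separate them. We also determine its value for the worst pair.

**Theorem 1.1 (Sample sizes for robust one-vs-one regression).** *Let the covariates be i.i.d. with a symmetric log-concave density on $\mathbb R^d$, where $d\ge2$, and let $m\to\infty$.*

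1. *Fix $t\ge0$, and give $N$ observations independent uniform labels. Put $N_j=m(2\ln m+j\ln\ln m)$ and $w=8dm\ln\ln\ln m$. If $N\ge N_{t+d-1}+w$, then with high probability all one-vs-one MLEs exist after any $t$ deletions. If $N\le N_{t+d-1}-w$, this fails with high probability.*
2. *The same holds for being Tverberg with tolerance $t$, with $N_{t+2(d-1)}$ in place of $N_{t+d-1}$.*
3. *Suppose instead that each class has $n\sim c\log_2m$ points, with $c>1$. Let $x\in(0,1/2)$ have binary entropy $1-1/c$. Then the least $\mathrm{PertSEP}^*_0$ of a pair converges in probability to $x$, and so does the Tverberg tolerance divided by $2n$.*

Section 2 states the geometric theorems behind these results, and Section 3 proves them.

## 2. Geometric results: stochastic Tverberg theorems with exact tolerance

Tverberg [18] proved that any $(d+1)(m-1)+1$ points of $\mathbb R^d$ can be split into $m$ classes whose hulls share a point. We use the following measures of robustness.

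**Definition 2.1.** A family of classes has *tolerance $t$* if their convex hulls have a common point after any deletion of at most $t$ points in total. For a partition into $m$ classes, $T$ is its largest tolerance, with $T=-1$ if it is not Tverberg. The minimum of the same quantity over all subfamilies of $r$ classes is denoted by $T_r$.

Thus $T\le T_3\le T_2$, and our question concerns $T_2-T$.

We use the two models of [8]. In the *equi-partition* $\mathcal E_{m,n,D}$, each of the $m$ classes consists of $n$ independent points with law $D$. In the *allocation* $\mathcal R_{m,N,D}$, each of $N$ independent points receives an independent uniform label, and we put $n=N/m$. A distribution is *balanced* about a point if every hyperplane through that point bisects it.

### Earlier stochastic Tverberg theorems

**Theorem (De Loera, Hogan [8]).** *Let $D$ be continuous and balanced, and fix $\varepsilon>0$. With high probability, $\mathcal E_{m,n,D}$ is Tverberg if $n\ge(1+\varepsilon)\log_2m$, and is not Tverberg if $n\le(1-\varepsilon)\log_2m$.*

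Their positive result places the center in every hull, using the formula of Wendel [20] and Wagner and Welzl [19]. For fixed $t\ge1$, their bound with tolerance requires $n\ge(2d+o(1))\log_2m$. For allocations they assume $N\gg m\log m\log\log m$. Hayakawa, Lyons and Oberhauser [10] bound the probability of capturing a prescribed point for general distributions.

**Theorem (Soberón [17]).** *A random allocation of any $N$ points of $\mathbb R^d$ to $m$ classes has tolerance $t$ with probability at least $1-\eta$, provided that*
$$t+1\le \frac Nm-\sqrt{\frac N2\Big((d+1)(m-1)\ln(Nm)+\ln\frac1\eta\Big)}.$$

This requires classes of size polynomial in $m$, whereas ours have logarithmic size. For fixed $m$ and $d$, Lopez and Soberón [11] found the order of the second term in the tolerance of the *best* partition of a worst-case point set.

### New stochastic geometric theorems

From now on $d\ge2$ is fixed.

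**Definition 2.2.** A distribution $D$ is *regular* if it is balanced about the origin and has a density $f$ such that

- $f(x)\le A(1+|x|)^{-d-1}$ for some constant $A$;
- $f$ is bounded below by a positive constant near the origin;
- $f$ is continuous at almost every point of each hyperplane through the origin.

It has the *floating property* if, for each $\delta\in(0,1/2)$, there is a nonempty compact convex set $F_\delta$ all of whose supporting half-spaces have measure $1-\delta$.

Symmetric log-concave densities are regular: they decay exponentially, and they are positive and continuous in the interior of their convex support. They also satisfy the following known theorem. See [14] for a survey, and [3] for the role of floating bodies in the study of random polytopes.

**Theorem (Meyer and Reisner [13] for convex bodies; Bobkov [4] for measures).** *Every origin-symmetric log-concave probability density has the floating property.*

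Write $L=\ln n$, and define
$$\Lambda_s=m^2n^{d-1}\beta_s,\qquad
\beta_s=\begin{cases}4^{-n}\binom{2n}{s}&\text{for equi-partitions},\\[2pt] e^{-n}n^s/s!&\text{for allocations.}\end{cases}$$
These numbers do not depend on $D$, and they increase with $s$ for $s\le n$.

All statements below hold in both models, as $n\to\infty$ with $m\ge n^2$. In the next two theorems, $\varepsilon\in(0,1)$ is fixed and $t=t(n)$ is any integer with $0\le t\le(1-\varepsilon)n$.

**Theorem 2.3 (Threshold for pairs).** *Let $D$ be regular. If $\Lambda_t\le L^{-7d}$, then $T_2\ge t$ with high probability. If $\Lambda_t\ge L^{7d}$, then $T_2<t$ with high probability.*

Our main theorem says that the whole partition obeys the same law, shifted by $d-1$.

**Theorem 2.4 (Threshold for Tverberg partitions with tolerance).** *Let $D$ be regular and have the floating property. If $\Lambda_{t+d-1}\le L^{-7d}$, then $T\ge t$ with high probability. If $\Lambda_{t+d-1}\ge L^{7d}$, then $T\le T_3<t$ with high probability.*

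**Corollary 2.5 (A common point costs $d-1$ outliers).** *Let $D$ be as in Theorem 2.4. Let $s$ be the largest integer in $[0,n]$ with $\Lambda_s<1$, and suppose that $d-1\le s\le n^{1-\varepsilon}$. If $\Lambda_s\le L^{-7d}$ and $\Lambda_{s+1}\ge L^{7d}$, then with high probability*
$$T_2=s,\qquad T=T_3=s-(d-1).$$
*Without these two conditions, $T_2$, $T_3+d-1$ and $T+d-1$ still lie, with high probability, in one deterministic set of two consecutive integers.*

For given $n$ and $s$, the values of $\ln m$ range over an interval of length at least $\varepsilon L/2-O(1)$. The two conditions exclude a part of length only $7d\ln L$.

The corollary is a stochastic Helly theorem. Helly's theorem requires checking every $d+1$ classes, but here triples suffice in every fixed dimension.

**Remark.** Informally, the shift arises as follows. Two classes can be separated when they nearly avoid two half-spaces whose normals are opposite to within about $1/n$. With the help of a third class, an accuracy of about $1/(t+1)$ is enough. This multiplies the number of opportunities by about $(n/(t+1))^{d-1}$, while one more deletion multiplies it by about $n/(t+1)$.

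Convexity is essential. For regular $D$, let $g(u)=\int_{u^\perp}f$ for unit vectors $u$. The *intersection body* $I$ of $D$ is the symmetric star body with radial function $g$, as in Lutwak [12]. Put
$$\gamma=\max\{\lambda:\lambda\operatorname{conv}I\subseteq I\}\in(0,1].$$
Then $\gamma=1$ exactly when $I$ is convex. For symmetric log-concave densities, this convexity is the theorem of Busemann [5] as extended by Ball [2].

**Theorem 2.6 (Exact tolerance for regular distributions).** *Let $D$ be regular. Fix $\theta>-1/2$ such that neither $2\theta$ nor $(1+\gamma)\theta$ is an integer. If $m\,n^{d-1}\sqrt{\beta_0}=n^{-\theta+o(1)}$, then with high probability*
$$T=\lfloor(1+\gamma)\theta\rfloor,\qquad T_2=\lfloor2\theta\rfloor+d-1.$$
*Hence the loss $T_2-T$ is $d-1$ for all such $\theta$ if and only if $I$ is convex. Otherwise it is unbounded in $\theta$.*

Every $\gamma\in(0,1]$ occurs. In the plane, take $f$ proportional to $e^{-\|x\|_S}$, where $\|\cdot\|_S$ is the gauge of a symmetric star body $S$ with continuous positive radial function. Then $I$ is a rotated and dilated copy of $S$.

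For $\theta>0$, the proof also shows that $\lfloor\theta\rfloor+1$ deletions can expel the center from some hull. An argument that keeps the common point at the center therefore cannot give these tolerances in general.

Without balance, the certificate can lose everything.

**Proposition 2.7.** *Suppose that $f(x)\le A(1+|x|)^{-d-1}$ and that $D$ is not balanced about any point. There are $a,c>0$ such that, for $m=\lceil e^{an}\rceil$, with high probability $T=-1$ and $T_2\ge cn$.*

We do not determine the limiting probabilities inside the transition windows, and we do not treat growing dimension.

## 3. Proofs of the stochastic results

Half-spaces are closed. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $D$ and the fixed parameters. We always take $n$ large and $0\le t\le(1-\varepsilon)n$.

**Independent classes.** Adding points cannot lower $T$, $T_2$ or $T_3$. Since $m\ge n^2$, an allocation can be coupled to lie, with high probability, between two models whose classes are independent Poisson processes of intensities $(n-1)D$ and $(n+1)D$. Changing $n$ by one changes each relevant $\Lambda_s$ by a bounded factor, which our estimates absorb.

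We therefore replace allocations by the *Poisson model* of intensity $nD$. In both models the classes are now i.i.d., and the tolerances are nonincreasing in $m$.

**Counting points in a set.** Let $\xi_p$ be the number of points of one class in a set of measure $p$. For real $0\le k\le np$, define $J$ and $\nu$ by
$$\begin{aligned}
J(k,p)&=k\ln\frac{k}{np}+(n-k)\ln\frac{n-k}{n(1-p)},&\nu(k,p)&=\frac{n-k}{1-p}&&\text{(equi-partition)},\\
J(k,p)&=k\ln\frac{k}{np}-k+np,&\nu(k,p)&=n&&\text{(Poisson)}.
\end{aligned}$$
Set $J=0$ for $k>np$. Then $J$ is jointly convex, nonincreasing in $k$ and nondecreasing in $p$. For $k<np$,
$$\partial_pJ=\nu-\frac kp,\qquad -\partial_kJ=\ln\frac{\nu}{k/p}.\tag{1}$$

Call $(k,p)$ *sparse* if $k/n+\delta\le p\le1-\delta$, for a constant $\delta>0$ that we may decrease finitely many times. For sparse pairs, (1), Stirling's formula and a geometric series give
$$\partial_pJ\asymp n,\qquad-\partial_kJ\ge c,\qquad
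\mathbb P(\xi_p=k)\asymp\mathbb P(\xi_p\le k)\asymp\frac{e^{-J(k,p)}}{\sqrt{k+1}},\tag{2}$$
the last for integer $k$. Integrating (1) also gives, for $p\le1-\delta$,
$$|J(k,p)-J(k',p)|\le CL(|k-k'|+1).\tag{3}$$

Put
$$\tau=t+1,\qquad J_0=J(t/2,1/2)\asymp n,\qquad \nu_0=\nu(t/2,1/2),\qquad \pi_0=e^{-J_0}/\sqrt\tau.$$
Then $\nu_0-t\ge\varepsilon n$ and $\nu_0+t\le2n$. By Stirling's formula,
$$\Lambda_t\asymp m^2n^{d-1}\pi_0^2\sqrt\tau,\qquad \Lambda_{t+d-1}\asymp(n/\tau)^{d-1}\Lambda_t.\tag{4}$$

We will use the following observation:
$$0\le k\le t\ \text{ and }\ \tfrac12J_0\le J(k,p)\le\tfrac32J_0\quad\Longrightarrow\quad(k,p)\text{ is sparse}.\tag{5}$$
Indeed, $J/n$ is a fixed continuous function of $(k/n,p)$ that vanishes on the diagonal, so $p$ stays away from $k/n$. Also, $p$ stays away from $1$. For equi-partitions this follows from $J(k,p)\ge\varepsilon n\ln\frac1{1-p}-n\ln2$. In the Poisson model it follows from $J(k,p)\ge J(t,1)-n(1-p)=2J_0-n(1-p)$.

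**Half-spaces.** For regular $D$, the one-dimensional marginal densities are uniformly bounded above, and uniformly bounded below near zero. So for $|u|=1$ and $p$ near $1/2$ there is a unique half-space
$$H(u,p)=\{x:\langle x,u\rangle\le h(u,p)\}$$
of measure $p$. For $p>p'$ near $1/2$,
$$h(u,\tfrac12)=0,\qquad h(u,p)-h(u,p')\asymp p-p',\qquad h(-u,1-p)=-h(u,p).\tag{6}$$

The first lemma is a standard separation argument, used for tolerance in [11]. We prove it by least squares, as in Roudneff's proof of Tverberg's theorem [15].

**Lemma 3.1.** *Suppose every class has more than $t$ points and $T<t$. Then there are $r\ge2$ classes, say $X_1,\dots,X_r$, half-spaces $H_j=\{\langle x,u_j\rangle\le h_j\}$ with $|u_j|=1$, and numbers $a_j>0$ such that*
$$\sum a_ju_j=0,\qquad\sum a_jh_j=0,\qquad\sum|X_j\cap H_j|\le t.$$
*These half-spaces cover $\mathbb R^d$. If $T_2<t$, one can take $r=2$, and then $u_2=-u_1$.*

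*Conversely, if half-spaces $H_1,\dots,H_r$ cover $\mathbb R^d$ and $\sum|X_j\cap H_j|\le t$, then $X_1,\dots,X_r$ do not have tolerance $t$.*

*Proof.* Delete at most $t$ points so that the remaining hulls $C_j$ have no common point. Let $z$ minimize $\sum\operatorname{dist}(z,C_j)^2$, and let $z+v_j$ be the point of $C_j$ nearest to $z$. Then $\sum v_j=0$, and not all $v_j$ vanish.

For $v_j\ne0$, the half-space $\{\langle x-z,v_j\rangle\le0\}$ misses $C_j$. Take these half-spaces, with $a_j=|v_j|$. They cover $\mathbb R^d$ because $\sum a_j(\langle x,u_j\rangle-h_j)=0$ for all $x$. For $T_2$, apply this argument to two classes. For the converse, delete the sets $X_j\cap H_j$. ∎

In any cover, the measures sum to at least one. The floating property forces two of the half-spaces to achieve this on their own.

**Lemma 3.2.** *Let $D$ be regular and have the floating property.*

1. *If half-spaces of measures $p_1\ge\dots\ge p_r$, with $r\ge2$, cover $\mathbb R^d$, then $p_1+p_2\ge1$.*
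2. *For $p$ near $1/2$, we have $|h(u,p)-h(u',p)|\le C|p-\frac12|\,|u-u'|$.*

*Proof.* For part 1 we may assume $p_2<1/2$. Take $\delta\in(p_2,1/2)$. A half-space meeting $F_\delta$ has measure at least $\delta$, so only the first half-space meets $F_\delta$. It therefore contains $F_\delta$, and $p_1\ge1-\delta$. Let $\delta$ decrease to $p_2$.

For $p>1/2$, the function $h(\cdot,p)$ is the support function of $F_{1-p}$. By (6), this set lies within distance $C(p-1/2)$ of the origin, which proves part 2. The case $p\le1/2$ follows from (6). ∎

Next we discretize, using brackets as in empirical process theory. Let $\mathcal U$ be a maximal $1/n$-separated subset of the unit sphere, so that $|\mathcal U|\asymp n^{d-1}$.

**Lemma 3.3.** *For $v\in\mathcal U$ and $p\in(0,1)$ there is a set $A(v,p)$ of measure at least $p-C/n$ that is contained in every half-space of measure at least $p$ whose outer normal is within $1/n$ of $v$.*

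*Proof.* Let $h_0$ be the least number for which $\{\langle x,v\rangle\le h_0+|x|/n\}$ has measure at least $p$. If $|u-v|\le1/n$, then
$$\{\langle x,v\rangle\le h-|x|/n\}\subseteq\{\langle x,u\rangle\le h\}\subseteq\{\langle x,v\rangle\le h+|x|/n\}.$$
If the middle set has measure at least $p$, then $h\ge h_0$. So we may take $A(v,p)=\{\langle x,v\rangle\le h_0-|x|/n\}$.

It remains to bound the measure of $\{|\langle x,v\rangle-h_0|\le|x|/n\}$. Fix $x'\perp v$ and put $x_0=x'+h_0v$. On the line $x'+\mathbb Rv$, points of this set satisfy $|x|\asymp|x_0|$ and occupy length at most $C|x_0|/n$. The decay of $f$ therefore bounds the measure by
$$\frac Cn\int_{v^\perp}(1+|x'|)^{-d}\,dx'=O(1/n).\qquad∎$$

**Lemma 3.4.** *Suppose $\ln m=J_0+O(L)$. With high probability, every class has more than $t$ points, and*
$$J(|X\cap H|,D(H))\le J_0+CL$$
*for every class $X$ and every half-space $H$ with $|X\cap H|\le t$.*

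*Proof.* For each integer $k\le t$, choose $p_k^*$ with $J(k,p_k^*)=J_0+C_1L$. It exists by the inequalities following (5), and $(k,p_k^*)$ is sparse.

By Lemma 3.3 and (2), the probability that some class has at most $k$ points in a half-space of measure at least $p_k^*$ is at most $Cmn^{d-1}e^{-J_0-C_1L}$. For a large constant $C_1$, the sum over $k$ is $o(1)$. A class with at most $t$ points would produce such a half-space for $k=t$. ∎

The last lemma shows that a class is rarely depleted in two different half-spaces at once.

**Lemma 3.5.** *Let $D$ be regular. Let $H,H'$ be half-spaces of measures $p\le p'$, both $1/2+o(1)$. Let $k\le k'$ be nonnegative integers, both $t/2+o(n)$, with*
$$k'-k\le\tfrac12(\nu_0+t)(p'-p).$$
*Suppose that $p'-p\ge L^2/n$, or that the outer normals differ by at least $L^2/n$. Then for a class $X$,*
$$\mathbb P\big(|X\cap H'|=k'\ \big|\ |X\cap H|=k\big)\le e^{-cL^2}.$$

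*Proof.* Put $a=D(H\setminus H')$ and $a'=D(H'\setminus H)=a+p'-p$.

Both hyperplanes pass within $o(1)$ of the origin, near which $f$ is bounded below. Hence $a+a'\ge c|u-u'|$, where $u,u'$ are the normals. For small angles, this follows by integrating the gap between the hyperplanes, which is an affine function with slope of order $|u-u'|$. For angles bounded below it is immediate. Under either hypothesis, then, $a'\ge cL^2/n$.

Conditionally, $|X\cap H'|-k=Z-Y$, where $Y$ and $Z$ count the points in $H\setminus H'$ and $H'\setminus H$. Each is binomial or Poisson, with
$$\mathbb EY=(t+o(n))a,\qquad\mathbb EZ=(\nu_0+o(n))a'.$$
Therefore
$$\mathbb E(Z-Y)-(k'-k)\ge\tfrac12(\nu_0-t)(a+a')-o(n)a'\ge cna'.$$
Both means are $O(na')$, so Chernoff's inequalities bound the probability by $2e^{-cna'}$. ∎

In proving Theorems 2.3 and 2.4, monotonicity in $m$ lets us assume that the relevant $\Lambda$ has order $L^{-7d}$ or $L^{7d}$, respectively. By (4), we then have $\ln m=J_0+O(L)$.

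**Proof of the lower bounds on tolerance in Theorems 2.3 and 2.4.** Assume the conclusion of Lemma 3.4. Suppose that $T_2<t$ (for Theorem 2.3) or $T<t$ (for Theorem 2.4), and take the cover from Lemma 3.1. Write $k_j=|X_j\cap H_j|$ and $p_j=D(H_j)$, ordered so that $p_1\ge p_2\ge\cdots$. Then $p_1+p_2\ge1$, trivially if $r=2$ and by Lemma 3.2 otherwise.

*Step 1: the first two half-spaces are nearly extremal.* Put $k=k_1$ and $k'=t-k\ge k_2$. Both $J(k,p_1)$ and $J(k',p_2)$ are at most $J_0+CL$. By convexity and (2),
$$J(k,p_1)+J(k',p_2)\ge2J\Big(\frac t2,\frac{p_1+p_2}2\Big)\ge2J_0+cn(p_1+p_2-1).\tag{7}$$
It follows that
$$0\le p_1+p_2-1\le CL/n,\qquad J(k,p_1)=J_0+O(L),\qquad J(k',p_2)=J_0+O(L).\tag{8}$$
By (5), the pairs $(k,p_1)$ and $(k',p_2)$ are sparse. Hence so is $(k',1-p_1)$.

*Step 2: both nearly bisect $D$.* For $t\ge1$, the definition of $J$, the log-sum inequality and Pinsker's inequality give
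$$CL\ge J(k,p_1)+J(k',1-p_1)-2J_0\ge k\ln\frac{k}{tp_1}+k'\ln\frac{k'}{t(1-p_1)}\ge\frac{2(k-tp_1)^2}{t}.$$
Thus $|k-tp_1|\le C\sqrt{\tau L}$, which also holds for $t=0$.

The function $\psi(p)=J(tp,p)$ is convex, with $\psi(0)=0$ and $\psi(1/2)=J_0$. Consequently $|\psi(p)-J_0|\ge2J_0|p-1/2|$. By (3) and (8), we have $|\psi(p_1)-J_0|\le CL^{3/2}\sqrt\tau$. With $\sigma=L^2\sqrt\tau$, we obtain
$$|p_1-\tfrac12|\le\sigma/n,\qquad|p_2-\tfrac12|\le\sigma/n,\qquad|k-t/2|\le\sigma.\tag{9}$$

*Step 3: their normals are nearly opposite.* Set $\varphi=0$ for Theorem 2.3 and $\varphi=L^6/\tau$ for Theorem 2.4. We claim that $v=u_1+u_2$ satisfies $|v|\le\varphi$. This is clear if $r=2$, if $v=0$, or if $\tau\le L^5$. Assume none of these holds. Then $\sigma=o(\tau)$.

By Lemma 3.4 and (8), we have $J(k_2,p_2)-J(k',p_2)\le CL$. Hence $k'-k_2\le CL$ by (2), and so $k_j\le CL$ for all $j\ge3$. For these $j$,
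$$J(k_j,\tfrac12)\ge J_0+c\tau,\qquad J(k_j,p_j)\le J_0+CL.$$
Since $\partial_pJ\le2n$ for $p\le1/2$, we get $p_j\le1/2-c\tau/n$. Thus $H_3,\dots,H_r$ miss a ball $B$ about the origin of radius $\rho=c\tau/n$, and $B\subseteq H_1\cup H_2$.

By (6) and (9), both $h_1$ and $h_2$ are $o(\rho)$. The point $\rho v/|v|$ is covered, so $\rho|v|/2\le\max(h_1,h_2)$ and $|v|=o(1)$. Hence $v'=u_1-u_2$ has length at least one, and
$$x=\frac\rho2\,\frac v{|v|}+(h_1-h_2)\frac{v'}{|v'|^2}$$
lies in $B$. For both $j=1,2$ we have $\langle x,u_j\rangle-h_j=\rho|v|/4-(h_1+h_2)/2$. As $x$ is covered, (6), (8) and Lemma 3.2 give
$$\frac{\rho|v|}2\le h_1+h_2=h(u_1,p_1)-h(-u_2,1-p_2)\le\frac{CL}n+\frac{C\sigma}n|v|.$$
Since $\sigma/n=o(\rho)$, this yields $|v|\le CL/\tau\le\varphi$.

*Step 4: the union bound.* Round $p_1,p_2$ down to multiples of $1/n$, and round $u_1,u_2$ to nearest points of $\mathcal U$. The possibilities are counted as follows.

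- There are at most $m^2$ ordered pairs of classes.
- Given $k$, there are $O(L^2)$ pairs of rounded measures, by (2), (5) and (8).
- There are $O(n^{d-1}(1+n\varphi)^{d-1})$ pairs of rounded normals, by Step 3.

For each choice, two independent classes have at most $k$ and $k'$ points in the corresponding sets of Lemma 3.3. Rounding and passing to these sets changes $J$ by $O(1)$. By (2) and (7), the probability is at most
$$\frac{Ce^{-2J_0}}{\sqrt{(k+1)(t-k+1)}}.$$

Consider the sum of $((k+1)(t-k+1))^{-1/2}$ over the $k$ allowed by (9). It is $O(\sigma/\tau)$ if $\tau>L^5$, and it is always $O(1)$. In both cases it is $O(L^3/\sqrt\tau)$. By (4), the failure probability is at most
$$o(1)+CL^5(1+n\varphi)^{d-1}\Lambda_t.$$
The second term is $O(L^5\Lambda_t)$ for Theorem 2.3 and $O(L^{6d-1}\Lambda_{t+d-1})$ for Theorem 2.4. Both tend to zero. ∎

**Proof of the upper bounds on tolerance in Theorems 2.3 and 2.4.** We find two depleted classes with matching half-spaces by the second moment method.

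*Step 1: many nearly exclusive events.* Let $\mathcal K$ consist of the integers
$$\lfloor t/2\rfloor+i\lceil L^2\rceil,\qquad 0\le i\le\sqrt\tau/L^4.$$
Put $p(k)=1/2+\kappa(k-t/2)$, where $\kappa=\ln(\nu_0/t)/(\nu_0-t)$ for $t\ge1$, and $\kappa=0$ for $t=0$. Then $p(t-k)=1-p(k)$. For $t\ge1$, the inequality between the logarithmic and arithmetic means gives
$$\frac1n\le\frac2{\nu_0+t}\le\kappa\le\frac{CL}n.\tag{10}$$

For $t\ge1$, the function $y\mapsto J(t/2+y,1/2+\kappa y)$ has derivative zero at $y=0$, by (1). Its second derivative is $1/(t/2+y)+O(L^2/n)$. Integrating twice shows that, for $|y|\le1/2+2\sqrt\tau/L^2$ with $|y|\le t/2$, it equals
$$J_0+O(y^2/t+y^2L^2/n)=J_0+O(1).$$
For $t=0$ only $y=0$ is needed.

Let $\mathcal V$ be an $L^2/n$-separated set of unit vectors with $|\mathcal V|\asymp(n/L^2)^{d-1}$. A *site* is a pair $\alpha=(u,k)\in\mathcal V\times\mathcal K$. For a class $X$, define
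$$E_\alpha=\big\{|X\cap H(u,p(k))|=k\big\},\qquad
E'_\alpha=\big\{|X\cap H(-u,1-p(k)+1/n)|=t-k\big\}.$$
By (2), all these events have probability of order $\pi_0$.

By (10), Lemma 3.5 applies to any two distinct events $E_\alpha$. There are $O(n^d)$ sites. So for each $\alpha$, with probability at least $c\pi_0$, the event $E_\alpha$ occurs and no other unprimed event does. The same holds for the primed events.

*Step 2: a collision.* Suppose $\mathcal V$ is partitioned into blocks of $R$ vectors each. A *cell* is a block together with one $k\in\mathcal K$. There are $W=|\mathcal V||\mathcal K|/R$ cells.

Take three disjoint groups of $M=\lfloor m/3\rfloor$ classes. Mark a class of the first group with a cell if exactly one event $E_\alpha$ occurs for it and $\alpha$ lies in that cell. Mark the second group in the same way, using the events $E'_\alpha$. After discarding marks by independent coin tosses, we may assume that each cell has the same probability $q=cR\pi_0$ for each class.

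Let $S$ count the pairs of classes, one from each of these two groups, that carry the same mark. By (4),
$$\mathbb ES=M^2Wq^2\ge cR\Lambda_tL^{-2d-2}.\tag{11}$$
Pairs with no class in common are independent, so
$$\operatorname{Var}S\le\mathbb ES+2M^3Wq^3\le\mathbb ES+2(\mathbb ES)^{3/2}.$$

If the right side of (11) tends to infinity, then $S>0$ with high probability. In that case there are classes $X_1,X_2$, vectors $u,u'$ in one block, and $p=p(k)$ such that
$$H_1=H(u,p),\qquad H_2=H(-u',1-p+1/n)$$
satisfy $|X_1\cap H_1|+|X_2\cap H_2|=t$.

With $R=1$ we have $u=u'$, so $H_1$ and $H_2$ cover $\mathbb R^d$. This proves Theorem 2.3. It also proves Theorem 2.4 when $\tau>n/L^5$, since then (4) and (11) give $\mathbb ES\ge c\Lambda_{t+d-1}L^{3-7d}\to\infty$.

*Step 3: the third class.* Now let $\tau\le n/L^5$, and put $\varphi=1/(\tau L^3)\ge L^2/n$. Choose $\asymp\varphi^{1-d}$ congruent caps of radius $\varphi/2$ at mutual distance at least $\varphi$. In each cap choose a block of
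$$R\asymp(n\varphi/L^2)^{d-1}=\big(n/(\tau L^5)\big)^{d-1}$$
vectors that are $L^2/n$-separated. Let $\mathcal V$ be the union of the blocks. Again $\mathbb ES\ge c\Lambda_{t+d-1}L^{3-7d}\to\infty$.

We thus obtain $H_1,H_2$ as above, with $|u-u'|\le\varphi$ and $|p-1/2|\le CL\sqrt\tau/n$. By (6) and Lemma 3.2, every point $x$ outside $H_1\cup H_2$ satisfies
$$\varphi|x|\ge\langle x,u-u'\rangle>h(u,p)-h(u',p-1/n)\ge\frac cn-C|p-\tfrac12|\varphi\ge\frac c{2n}.$$
So the uncovered set is at distance at least $\rho=\tau L^2/n=o(1)$ from the origin. It is convex, and hence lies in a half-space $H_3$ of measure $p_3\le1/2-c\rho$.

Condition on the first two groups. Each class of the third group avoids $H_3$ with probability $e^{-J(0,p_3)}$. By (1) and (3),
$$J(0,p_3)\le J(0,\tfrac12)-cn\rho\le J_0+C\tau L-c\tau L^2.$$
Since $\ln M\ge J_0-CL$, we have $Me^{-J(0,p_3)}\to\infty$. Some class therefore avoids $H_3$ with high probability, and Lemma 3.1 gives $T_3<t$. ∎

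**Proof of Corollary 2.5.** For the first assertion, apply Theorem 2.3 with $t=s,s+1$, and Theorem 2.4 with $t=s-d+1,s-d+2$.

Consecutive ratios among $\Lambda_{s-1},\dots,\Lambda_{s+2}$ are at least $cn^\varepsilon$, so at most one of the two conditions fails. If the first fails, then $\Lambda_{s-1}\le L^{-7d}$, and the three quantities lie in $\{s-1,s\}$. When $s=d-1$, we use $T\ge-1$ here. If the second fails, then $\Lambda_{s+2}\ge L^{7d}$, and they lie in $\{s,s+1\}$. ∎

**Proof of Theorem 2.6.** For fixed $s$ we have $\Lambda_s=n^{s-2\theta-(d-1)+o(1)}$, so Theorem 2.3 gives the value of $T_2$. To find $T$, fix an integer $t\ge0$ and a small $\eta>0$.

By regularity and dominated convergence, the marginal density $\int_{u^\perp}f(hu+x')\,dx'$ is continuous in $(u,h)$ at every point $(u,0)$. Thus $g$ is continuous and positive, and uniformly in $u$ as $h\to0$,
$$D\{\langle x,u\rangle\le h\}=\tfrac12+(g(u)+o(1))h.$$
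Put $w(u)=g(u)u$, and define
$$G(u,\ell)=\{x:\langle x,w(u)\rangle\le\ell L/\nu_0\}.$$
For fixed $\ell$, this half-space has measure $1/2+(\ell+o(1))L/\nu_0$, uniformly in $u$. For fixed $k$, a set of this measure contains exactly $k$ points of a given class with probability
$$\sqrt{\beta_0}\;n^{k-\ell+o(1)}.\tag{12}$$
The same estimate holds for at most $k$ points. We draw two conclusions, each valid with high probability for all $k\le t$.

*(a) No class has at most $k$ points in any $G(u,k-\theta+\eta)$.* By Lemma 3.3 and (12), this fails with probability at most $n^{-\eta+o(1)}$. In particular, all classes have more than $t$ points.

*(b) Given a fixed open cap and a prescribed group of at least $cm$ classes, some class of the group has at most $k$ points in $G(u,k-\theta-2\eta)$, for some $u$ in the cap.* To see this, put $p=1/2+(k-\theta-\eta)L/\nu_0$, so that $H(u,p)\supseteq G(u,k-\theta-2\eta)$. Let $u$ run through a maximal $L^2/n$-separated subset of the cap. By (12) and Lemma 3.5, a class has exactly $k$ points in one of these $H(u,p)$ with probability at least $n^{\eta-o(1)}/m$. Independence of the classes proves (b).

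Let $\|\cdot\|$ be the norm with unit ball $\operatorname{conv}I$. Then $\|w(u)\|\le1$ for all $u$, and $\min_u\|w(u)\|=\gamma$.

Suppose first that $t<(1+\gamma)\theta$ but $T<t$. Write the half-spaces of Lemma 3.1 as $G(u_j,\ell_j)$, and let $k_j$ be their point counts. Rescaling the weights gives $b_j>0$ with
$$\sum b_j=1,\qquad\sum b_jw(u_j)=0,\qquad\sum b_j\ell_j=0.$$
By the triangle inequality, $\gamma b_j\le\|b_jw(u_j)\|\le1-b_j$. Hence $b_j\le1/(1+\gamma)$, and (a) gives
$$0=\sum b_j\ell_j<\sum b_jk_j-\theta+\eta\le\frac t{1+\gamma}-\theta+\eta.$$
This is impossible for small $\eta$. So $T\ge t$ with high probability.

Suppose next that $t>(1+\gamma)\theta$. Choose $\gamma'>\gamma$ with $t>(1+\gamma')\theta$, and choose $u_0$ with $\|w(u_0)\|=\gamma$. The point $-w(u_0)/\gamma'$ is interior to $\operatorname{conv}I$. It is therefore interior to the convex hull of finitely many points $w(u_1),\dots,w(u_r)$. This remains true when $u_0,\dots,u_r$ vary in sufficiently small caps.

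Apply (b) to these caps and to $r+1$ disjoint groups of classes, with $k_0=t$ and $k_j=0$ for $j\ge1$. For the resulting directions there are $b_j\ge0$ with
$$\sum b_j=1,\qquad b_0=\frac1{1+\gamma'},\qquad\sum b_jw(u_j)=0.$$
With $\ell_j=k_j-\theta-2\eta$, we have $\sum b_j\ell_j=t/(1+\gamma')-\theta-2\eta>0$ for small $\eta$. The half-spaces $G(u_j,\ell_j)$ therefore cover $\mathbb R^d$, and Lemma 3.1 gives $T<t$. ∎

**Proof of Proposition 2.7.** The half-space depth $\inf_{H\ni x}D(H)$ is upper semicontinuous and tends to zero at infinity. It therefore attains its maximum, which is less than $1/2$ because $D$ is not balanced. Choose $\alpha$ strictly between this maximum and $1/2$.

Every point is interior to a half-space of measure less than $\alpha$, and $2d$ such half-spaces cover the outside of a large cube. By compactness, finitely many of them cover $\mathbb R^d$.

Choose a constant $a$ with $J(0,\alpha)<an<J(0,1/2)$. Then $me^{-J(0,\alpha)}\to\infty$. With high probability the half-spaces of the cover are avoided by distinct classes, so $T=-1$.

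On the other hand, $\Lambda_t$ is exponentially small for $t=\lceil cn\rceil$ and small $c$. The lower bound in Theorem 2.3 used only Lemmas 3.1, 3.3 and 3.4, which require nothing but the decay of $f$. Hence $T_2\ge cn$ with high probability. ∎

**Proof of Theorem 1.1.** The data are almost surely in general position. So all the MLEs survive any $t$ deletions exactly when $T_2\ge t$. For allocations and fixed $s$,
$$\ln\Lambda_s=2\ln m+(s+d-1)\ln n-n+O(1).$$
Parts 1 and 2 follow from Theorems 2.3 and 2.4 at the two ends of the stated windows, together with monotonicity in $N$.

For part 3, moving points and deleting points are equally effective for separating two classes. The least $\mathrm{PertSEP}^*_0$ is thus $(T_2+1)/(2n)$. For fixed $y\in(0,1/2)$ and $s=2yn+O(1)$, Stirling's formula gives
$$\log_2\Lambda_s=2n\big(1/c-1+\mathsf H(y)+o(1)\big),$$
where $\mathsf H$ is the binary entropy. Apply Theorems 2.3 and 2.4 with $y$ on either side of $x$. ∎
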